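\documentclass[12pt]{article}
\usepackage[top=1.1in,bottom=1.2in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Cooled Taming: An Order Barrier and a Sharp Cooling Threshold for Stochastic-Gradient Langevin Denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurate tamed SGLD can be made by the choice of its state-dependent denominator. The RELTA scheme of Zhou and Chen has stationary Wasserstein bias $O(\lambda)$. We prove that no denominator $D\ge1$ improves this order, for any potential and oracle in their setting. This barrier depends on running the scheme at the temperature of the target. If it is run colder by a factor $M>1$, then, under smoothness and nondegeneracy conditions, the optimal $W_1$ bias is $o(\lambda)$, and for large $M$ it is smaller than every power of $\lambda$. For radial single-well potentials in dimension $d\ge3$, with constant noise covariance of condition number $\kappa$, we locate the transition at $M_*=\kappa^{(d-2)/2}$. Above $M_*$, every order is attainable. For $1<M<M_*$, the optimal order is exactly $1+3/d$ in $W_1$ and $\max\{1,1/2+3/d\}$ in $W_2$, with a logarithmic gain when $d=6$.
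\end{abstract}

\section{Introduction}

Langevin methods for nonconvex learning approximate the Gibbs law $\pi_\beta\propto e^{-\beta U}$ of an objective $U$ on $\R^d$, using an unbiased oracle $H(\theta,Z)$ for $\nabla U(\theta)$ \cite{WT}. Explicit steps can diverge when the oracle grows superlinearly \cite{HJK}. Tamed stochastic gradient Langevin dynamics (SGLD) therefore uses the update
\begin{equation}\label{eq:tamed}
\theta_{n+1}=\theta_n-\lambda\frac{H(\theta_n,Z_{n+1})}{D_\lambda(\theta_n)}+\sqrt{2\lambda/\beta}\,\xi_{n+1},
\qquad D_\lambda\ge1 .
\end{equation}

The accuracy of \eqref{eq:tamed} depends on the denominator. TUSLA \cite{TUSLA} uses one that differs from $1$ at scale $\sqrt\lambda$. Zhou and Chen treat the denominator as a design variable \cite{ZCenv,RELTA}. Their RELTA denominator is much lighter, and gives stationary bias $O(\lambda)$ in $W_1$ and $W_2$ for nonconvex potentials. They illustrate this scale with an untamed Gaussian chain. That example leaves open whether another denominator, perhaps tailored to the problem, could raise the order again.

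We first show that none can. For every potential and oracle in the setting of \cite{RELTA}, every measurable $D_\lambda\ge1$ leaves a $W_1$ bias of at least $c\lambda$ (Theorem~\ref{thm:barrier}). In the tail, discretization, gradient noise and taming all push mass outward, so they cannot cancel each other.

This explanation suggests a way past the barrier within the family \eqref{eq:tamed}. Keep the target $\pi_\beta$, run the scheme at inverse temperature $M\beta$ with $M>1$, and let the denominator restore the missing heat. For smooth problems with countably many critical points, every $M>1$ allows $W_1$ bias $o(\lambda)$ (Theorem~\ref{thm:any}). If $d\ge2$ and the oracle is nondegenerate, one finite $M$ allows every order of accuracy (Theorem~\ref{thm:all}).

Our main example shows exactly what lies between these results (Theorem~\ref{thm:radial}). A denominator moves the mean of a step only along the gradient, whereas anisotropic noise also moves mass across gradient lines. In a radial model, this transverse error can be removed when $M>\kappa^{(d-2)/2}$ and cannot be removed when $M<\kappa^{(d-2)/2}$. In the second case it can only be pushed into a ball of radius $\lambda^{1/d}$ around the minimizer. This gives fractional orders, for which we prove matching upper and lower bounds. For $d\ge7$, cooling below the threshold does not improve the $W_2$ rate at all.

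Earlier sharpness results concern fixed schemes. The first-order bias of SGLD was studied in \cite{VZT}. Its exact $W_1$ coefficient for Lipschitz gradients is identified in \cite{YWLK1}, and the Hessian term in our barrier proof is the one that appears there. Paulin and Whalley \cite{PW} show that a variance bound alone does not give first order uniformly over noise laws. Second-order stochastic-gradient sampling has been obtained by changing the integrator and the covariance of the injected noise \cite{YWLK2}. For the interpretation of isotropic gradient noise as a change of temperature, see \cite{SS}. Our lower bounds hold for a fixed problem, uniformly over all denominators. Our upper bounds keep the Euler step and the constant isotropic injected noise.

The constructions use two classical ideas. Order-by-order correction of an invariant law comes from the theory of modified equations \cite{AVZ,DF}; in \cite{AVZ} the correction may be any vector field, while here it is a scalar factor. Replacing a random choice by a rapidly oscillating one is the chattering principle of control theory \cite{Warga}. The denominators we build depend on $U$ and on the moments of the oracle. They mark the limits of the design class and are not black-box algorithms, so they do not conflict with oracle lower bounds such as \cite{CCDR}.

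\section{Model and the denominator design problem}

\subsection{Stochastic-gradient model}

Replacing $(U,H,\lambda)$ by $(\beta U,\beta H,\lambda/\beta)$, we take $\beta=1$ and write $\pi\propto e^{-U}$. The $Z_n$ are i.i.d., the $\xi_n$ are i.i.d.\ standard Gaussian, and the two sequences are independent. Put
\[
h=\nabla U,\qquad I(x)=x\cdot h(x),\qquad Q(x)=\E|H(x,Z)|^2,\qquad T_n(x)=\E H(x,Z)^{\otimes n}.
\]
The oracle covariance is $\Sigma=T_2-hh^\top$, and $\mathcal L=\Delta-h\cdot\nabla$ is the Langevin generator.

\begin{assumption}[Radial-leading growth]\label{A1}
$U\in C^2$, and $h(x)=g(x)+\eta x|x|^{2r}$ with $\eta,r>0$ and $\|\nabla g(x)\|=o(|x|^{2r})$ at infinity. The oracle is jointly measurable, $\E H(x,Z)=h(x)$, and $\E|H(x,Z)|^3\le C(1+|x|)^{6r+3}$.
\end{assumption}

Assumption~\ref{A1} holds throughout. It is implied by the hypotheses of the first-order $W_2$ theorem in \cite{RELTA}. It gives $Q\le C(1+|x|)^{4r+2}$ and a radius $R_0\ge1$ such that
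\begin{equation}\label{eq:tail}
I\asymp U\asymp|x|^{2r+2},\qquad |h|\asymp|x|^{2r+1},\qquad
c|x|^{2r}\mathrm{Id}\preceq\nabla^2U\preceq C|x|^{2r}\mathrm{Id}
\qquad(|x|\ge R_0).
\end{equation}
Let $\mathcal P$ be the class of smooth functions whose derivatives of every order $j\ge0$ grow at most polynomially. The constructions need the following condition, which involves only averages of the oracle.

\begin{assumption}[Smooth oracle moments]\label{A2}
Every $T_n$ exists and has entries in $\mathcal P$.
\end{assumption}

\subsection{Cooling and the optimal bias}

Fix $M\ge1$. Running \eqref{eq:tamed} with step size $M\lambda$ and inverse temperature $M$ gives
\begin{equation}\label{eq:chain}
\theta_{n+1}=\theta_n-\lambda\gamma(\theta_n)H(\theta_n,Z_{n+1})+\sqrt{2\lambda}\,\xi_{n+1},
\qquad \gamma=M/D\in(0,M].
\end{equation}
We call any Borel $\gamma:\R^d\to(0,M]$ a \emph{multiplier}, and write $R=R_{\lambda,\gamma}$ for the kernel of \eqref{eq:chain}. The optimal stationary bias is
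\[
e_p(M,\lambda)=\inf\bigl\{W_p(\mu,\pi):\ \mu R_{\lambda,\gamma}=\mu\text{ for some multiplier }\gamma\bigr\},\qquad p=1,2.
\]
Under its hypotheses, \cite{RELTA} gives $e_1(1,\lambda)\le e_2(1,\lambda)=O(\lambda)$.

\subsection{Notation and standard inputs}

All statements are for sufficiently small $\lambda$, and constants do not depend on $\lambda$. Measures are identified with their densities. We write $\dv^nT=\sum\partial_{i_1}\cdots\partial_{i_n}T_{i_1\dots i_n}$, and a colon denotes contraction of matrices. Set
\[
\ell=\log(1/\lambda),\qquad B=\{|x|\le\ell\},\qquad V=1+|x|^2,\qquad\|\sigma\|_V=\int V\dd|\sigma| .
\]
By \eqref{eq:tail}, the $\pi$-integral of any polynomial over $\{|x|>\ell/4\}$ is smaller than every power of $\lambda$. Also $W_1(\mu,\nu)\le\|\mu-\nu\|_V$ and $W_2^2(\mu,\nu)\le2\|\mu-\nu\|_V$.

Averaging first over the Gaussian increment gives
\begin{equation}\label{eq:split}
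Rf(x)=\E f(x-\lambda\gamma H)+\lambda\E\varphi_f(x-\lambda\gamma H),\qquad
\varphi_f=\frac{e^{\lambda\Delta}f-f}{\lambda}=\int_0^1e^{\tau\lambda\Delta}\Delta f\dd\tau .
\end{equation}

Some functions will vary on a scale $\rho=\rho_\lambda\in(0,1]$ near the origin. Put $\varrho(x)=\min\{1,|x|+\rho\}$. For a $\lambda$-dependent smooth function, $u=O_s(\varepsilon)$ means that for each $j\ge0$ there is $C_j$ with
\[
|\nabla^ju|\le C_j\,\varepsilon\,\varrho^{-s-j}(1+|x|)^{C_j}.
\]
Indices add under products, each derivative raises the index by one, and $O_s(\varepsilon)\subset O_{s+s'}(\varepsilon)\subset O_s(\varepsilon\rho^{-s'})$ for $s'\ge0$.

We use the following standard consequence of the Fredholm alternative, elliptic regularity and the strong maximum principle.

\medskip\noindent\textbf{Fact (E).}
\emph{Let $\mathcal A$ be a real second-order elliptic operator with smooth coefficients on a compact connected manifold without boundary, with $\mathcal A1=0$. Let $\mathcal A^*$ be its adjoint for a smooth volume. Then $\ker\mathcal A^*$ is spanned by a smooth function $\mathsf n>0$. For smooth $y$, the equation $\mathcal AY=y$ is solvable if $\int y\mathsf n=0$, and $\mathcal A^*m=y$ is solvable if $\int y=0$. The solutions can be chosen to depend linearly and $C^\infty$-continuously on $y$.}

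\section{The first-order barrier}

An arbitrary denominator need not satisfy a Lyapunov bound, and its chain may jump from the far tail to the center. We first show that such jumps cannot spoil a one-sided stationarity estimate at order $\lambda^2$. Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $[0,2]$, is positive on $[0,3)$, and vanishes on $[3,\infty)$.

\begin{lemma}[Localized stationarity]\label{lem:local}
Let $\lambda\to0$ along a sequence, with multipliers $\gamma$ and invariant laws $\mu$ such that $W_1(\mu,\pi)=O(\lambda)$. Let $f=f_\lambda\in C^2$ be uniformly bounded. Suppose that, outside a fixed ball, $h\cdot\nabla f=0$ and $\nabla f,\nabla^2f$ are uniformly bounded. Then
\[
\mu(B^c)=o(\lambda),\qquad \int_B(Rf-f)\dd\mu\le o(\lambda^2).
\]
\end{lemma}

\begin{proof}
First, $\mu(B^c)\le\pi(|x|>\ell/2)+2W_1(\mu,\pi)/\ell=o(\lambda)$. Adding a constant, assume $f\ge0$, and put $F=f\,\vartheta(|x|/\ell)$. Then $\mu(RF-F)=0$. Let $\delta=-\lambda\gamma H+\sqrt{2\lambda}\,\xi$. Uniformly on $|x|\le3\ell$, we have $\E|\delta|^2\le C\lambda$ and $\mathbb P(|\delta|>1)\le C\lambda^3\ell^C$.

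On $B$, it follows that $RF-F=Rf-f+o(\lambda^2)$. On $|x|\ge3\ell$, we have $RF-F\ge0$. In the remaining shell, $h\cdot\nabla F\le0$ and
\[
F(x+\delta)-F(x)-\delta\cdot\nabla F(x)\ge-C|\delta|^2 .
\]
This follows from Taylor's formula if $|\delta|\le1$, and from the bounds on $F$ and $\nabla F(x)$ otherwise. Hence $RF-F\ge-C\lambda$ on the shell, whose mass is $o(\lambda)$. Summing over the three regions proves the claim.
\end{proof}

\begin{theorem}[No denominator improves first order]\label{thm:barrier}
Under Assumption~\ref{A1}, $\liminf_{\lambda\to0}e_1(1,\lambda)/\lambda>0$.
\end{theorem}

\begin{proof}
Let $\varsigma$ be smooth and nondecreasing, zero on $[0,R_0]$, positive on $(R_0,\infty)$, and equal to $1$ beyond $R_0+1$. For $A\ge R_0+1$ put
\[
f(x)=\int_0^{|x|}\varsigma(\tau)\vartheta(\tau/A)\dd\tau,\qquad\Omega=\{R_0<|x|<3A\}.
\]
Then $h\cdot\nabla f>0$ on $\Omega$, and all derivatives of $f$ vanish off $\Omega$. The Hessian of $f$ is bounded uniformly in $A$ and is positive semidefinite on $|x|\le2A$. On $R_0<|x|<R_0+1$ it is independent of $A$ and not identically zero. For a suitable $C$, the continuous function $P_A=C(1+|x|)^{4r+2}\|(\nabla^2f)_-\|$ satisfies $\Sigma:\nabla^2f\ge-P_A$. By \eqref{eq:tail}, we can fix $A$ so large that
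\[
b:=\tfrac12\pi(\nabla^2U:\nabla^2f-P_A)>0 .
\]

Suppose that $\gamma\le1$ and $W_1(\mu,\pi)=o(\lambda)$ along a sequence. Taylor's formula in \eqref{eq:split} gives, uniformly on $B$,
\begin{gather*}
Rf-f=\lambda\mathcal Lf+\lambda(1-\gamma)h\cdot\nabla f+\lambda^2G_\gamma+o(\lambda^2),\\
G_\gamma=\tfrac12\gamma^2T_2:\nabla^2f-\gamma h\cdot\nabla\Delta f+\tfrac12\Delta^2f .
\end{gather*}
Since $\mathcal Lf$ is Lipschitz and $\pi(\mathcal Lf)=0$, we have $\mu(\mathcal Lf)=o(\lambda)$. Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:bar}
\lambda^{-1}\mu\bigl((1-\gamma)h\cdot\nabla f\bigr)+\mu(G_\gamma)\le o(1).
\end{equation}
The first integrand is nonnegative and $G_\gamma$ is uniformly bounded. Hence the integral of $1-\gamma$ over any compact subset of $\Omega$ is $O(\lambda)$. Since $\mu\to\pi$ and $\pi(\partial\Omega)=0$, we get $\int_\Omega(1-\gamma)\dd\mu\to0$. Thus $\mu(G_\gamma)-\mu(G_1)\to0$, and weak convergence gives
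\[
\liminf\mu(G_\gamma)\ge\pi\bigl(\tfrac12hh^\top:\nabla^2f-h\cdot\nabla\Delta f+\tfrac12\Delta^2f-\tfrac12P_A\bigr).
\]
Integration by parts, with $\nabla\pi=-h\pi$ and $\nabla^2\pi=(hh^\top-\nabla^2U)\pi$, shows that
\[
\pi(h\cdot\nabla\Delta f)=\pi(\Delta^2f),\qquad
\pi(hh^\top:\nabla^2f)=\pi(\Delta^2f)+\pi(\nabla^2U:\nabla^2f).
\]
So $\liminf\mu(G_\gamma)\ge b>0$, contradicting \eqref{eq:bar}.
\end{proof}

\section{Wasserstein accuracy under cooling}

From now on $M>1$ and Assumption~\ref{A2} holds. We first reduce denominator design to the approximate solution of a differential equation. We then solve this equation to leading order for every $M>1$, and to all orders for large $M$.

\subsection{Stability and realization of smooth designs}

In the far tail we use the $Q/I$ balance of \cite{RELTA}. No regularity of the multiplier is needed elsewhere.

\begin{lemma}[Uniform contraction]\label{lem:harris}
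Fix $R_1\ge0$. Let $\gamma$ be a multiplier with $\gamma\ge1/2$ on $R_1\le|x|\le\ell$ and $\gamma=\min\{1,I/(\lambda Q)\}$ off $B$. Then $R$ has a unique invariant law $\mu$, it satisfies $\mu(V)\le C$, and
\[
\|\sigma R^n\|_V\le Ce^{-cn\lambda}\|\sigma\|_V
\]
for every signed measure $\sigma$ of total mass zero. The constants, and the range of $\lambda$, depend only on the model, $M$ and $R_1$.
\end{lemma}

The proof is in Appendix~\ref{app:harris}. Summing over $n$ with $\sigma=\nu R-\nu$ gives, for any law $\nu$ with $\nu(V)<\infty$,
\begin{equation}\label{eq:stab}
\|\mu-\nu\|_V\le C\lambda^{-1}\|\nu R-\nu\|_V .
\end{equation}

Fix $0<\gamma_-<1<\gamma_+<M$, and let $\Gamma$ take the values $\gamma_\pm$ with mean one. Its variance $\bar v=(1-\gamma_-)(\gamma_+-1)$ can be made arbitrarily close to $M-1$. Put $c_n=(\E\Gamma^n-1)/\bar v$, so $c_1=0$ and $c_2=1$.

A \emph{design} is a triple $(w,a,v)$ of smooth functions. It specifies a trial density and a mean multiplier,
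\[
\nu=(1+w)\pi,\qquad\bar\gamma=\frac{1+a}{1+w},
\]
and a relative variance $v$ for the multiplier. Its residual of order $N$ is
\begin{equation}\label{eq:res}
\mathcal E_N(w,a,v)=\sum_{n=1}^N\frac{\lambda^{n-1}}{n!}
\Bigl[\dv^n\bigl(\bar\gamma^n(1+c_nv)\nu T_n\bigr)-(-\Delta)^n\nu\Bigr].
\end{equation}
The residual has integral zero. Its $n=1$ term is $\Delta(\pi w)+\dv(\pi ah)$. At the zero design, its $n=2$ term is $\lambda S$, where
\[
S=\tfrac12\bigl[\dv^2(\pi T_2)-\Delta^2\pi\bigr].
\]

\begin{proposition}[Realization by a deterministic denominator]\label{prop:real}
Let $\rho\ge\lambda^{1/3}$ and $w,a,v=O_0(1)$. Suppose that $w$ is supported in a fixed ball, that $v=0$ on $|x|\ge R_1$, and that
\[
\pi(w)=0,\qquad|w|\le\tfrac12,\qquad0\le v\le\bar v,\qquad\tfrac12\le\bar\gamma\le M/\gamma_+\ \text{ on }B .
\]
Then, for each $N$, some multiplier covered by Lemma~\ref{lem:harris} has an invariant law with
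\[
\|\mu-\nu\|_V\le C\|\mathcal E_N(w,a,v)\|_V+O(\lambda^{(N-2)/3}).
\]
The constant $C$ depends only on the model, $M$ and $R_1$.
\end{proposition}

\begin{proof}
We begin with a randomized kernel $\widetilde R$. On $B$, it uses the multiplier $\bar\gamma\Gamma$ with probability $v/\bar v$ and $\bar\gamma$ otherwise, independently of $Z$ and $\xi$. The $n$th moment of this multiplier is $\bar\gamma^n(1+c_nv)$. Off $B$, it uses $\min\{1,I/(\lambda Q)\}$.

If $|f|\le V$, then $|\nabla^ne^{\lambda\Delta}f|\le C_n\lambda^{-n/2}V$. Expand $(e^{\lambda\Delta}f)(x-\lambda\gamma H)$ to order $N$, take expectations, and integrate against $\nu$. The remainder is $O(\lambda^{(N+1)/2})$. Using the moment formula also off $B$ changes the result by less than any power of $\lambda$. Integration by parts then gives
\[
\bigl\|\nu\widetilde R-e^{\lambda\Delta}(\nu_-+\lambda\mathcal E_N)\bigr\|_V=O(\lambda^{(N+1)/2}),
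\qquad\nu_-=\sum_{n=0}^N\frac{(-\lambda\Delta)^n\nu}{n!}.
\]
The operators $e^{\tau\Delta}$, $\tau\le1$, are uniformly bounded for $\|\cdot\|_V$, and
\[
e^{\lambda\Delta}\nu_--\nu=\int_0^\lambda\frac{(-\tau)^N}{N!}e^{\tau\Delta}\Delta^{N+1}\nu\dd\tau
\]
has norm $O((\lambda/\rho^2)^{N+1})$. Therefore
\begin{equation}\label{eq:defect}
\|\nu\widetilde R-\nu\|_V\le C\lambda\|\mathcal E_N\|_V+O(\lambda^{(N+1)/3}).
\end{equation}

We now remove the randomization, with $\lambda$ fixed. On $B$, it selects one of three multipliers $\gamma_i(x)$ with continuous probabilities $p_i(x)$. Divide $[0,1)$ into consecutive intervals of lengths $p_i(x)$. Let $B_i^j$ be the set of $x\in B$ for which the fractional part of $jx_1$ lies in the $i$th interval. Put $\gamma^{(j)}=\gamma_i$ on $B_i^j$, and keep the tail rule off $B$. As $j\to\infty$, $\mathbf 1_{B_i^j}\to p_i$ weakly-$*$ in $L^\infty(B)$.

The transition density $k_i(x,y)$ associated with $\gamma_i$ is bounded. Hence, for every $y$,
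\[
\int_B(\mathbf 1_{B_i^j}-p_i)(x)\,k_i(x,y)\nu(x)\dd x\longrightarrow0 .
\]
These functions of $y$ are dominated by $\int_Bk_i(x,y)\nu(x)\dd x$, which lies in $L^1(V\dd y)$. So $\nu R_{\lambda,\gamma^{(j)}}\to\nu\widetilde R$ in $\|\cdot\|_V$, and \eqref{eq:defect} holds for $R_{\lambda,\gamma^{(j)}}$ when $j$ is large. Lemma~\ref{lem:harris} applies uniformly in $j$, and \eqref{eq:stab} finishes the proof.
\end{proof}

\subsection{Arbitrarily small cooling}

\begin{theorem}[Any cooling breaks the $W_1$ barrier]\label{thm:any}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that $U$ has at most countably many critical points. Then $e_1(M,\lambda)=o(\lambda)$ for every $M>1$.
\end{theorem}

\begin{proof}
In $L^1(V\dd x)\times L^1(\R^d;\R^d)$, consider the subspace of pairs
\[
\bigl(\Delta\dv J+\dv(\pi ah),\ J\bigr),\qquad a\in C_c^\infty,\quad J\in C_c^\infty(\R^d;\R^d).
\]
An annihilating functional is a pair $(f,\Psi)$, with $f/V$ and $\Psi$ bounded, such that $h\cdot\nabla f=0$ and $\nabla\Delta f=\Psi$ in distributions. Elliptic regularity gives $f\in C^1$, so $f$ is constant along the flow $\dot x=-h(x)$. Every trajectory is bounded and accumulates at a critical point. Thus $f$ takes countably many values, and is constant by continuity. In particular $\int fS=0$.

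By the Hahn--Banach theorem, for each $\delta>0$ there are $a$ and $J$ with
\[
\|S+\Delta\dv J+\dv(\pi ah)\|_V+\|J\|_{L^1}\le\delta .
\]
Apply Proposition~\ref{prop:real} to the design $(\lambda\pi^{-1}\dv J,\lambda a,0)$, with $\rho=1$, $R_1=0$ and $N=8$. Its residual has norm at most $\delta\lambda+O(\lambda^2)$, and $W_1(\nu,\pi)\le\lambda\|J\|_{L^1}$. Hence $\limsup e_1(M,\lambda)/\lambda\le C\delta$, with $C$ independent of $\delta$.
\end{proof}

\subsection{Accuracy of every order}

The mean of the multiplier acts only along gradient lines. Its variance amplifies the oracle noise, and therefore also acts across them. Their combined leading effect is
\[
\mathcal K(a,v)=\dv(\pi ah)+\tfrac12\dv^2(\pi vT_2).
\]
Take $\rho=1$. We call $M$ \emph{fully correcting} if there is a compact set $K$ with the following two properties.
\begin{enumerate}[label=(\alph*)]
\item Every $F\in\pi\mathcal P$ with $\int F=0$ can be written as $\mathcal K(a_F,v_F)$, with $v_F$ supported in $K$, in such a way that $F/\pi=O_0(\varepsilon)$ implies $a_F,v_F=O_0(\varepsilon)$.
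\item There are $a_0\in\mathcal P$ and $v_0\in C_c^\infty$ with $\mathcal K(a_0,v_0)=-S$, $0\le v_0<M-1$, and $v_0>0$ on $K$.
\end{enumerate}

\begin{proposition}[Order-by-order correction]\label{prop:iterate}
If $M$ is fully correcting, then for every $k$ there are multipliers such that, for every initial law $\mu_0$,
\begin{equation}\label{eq:allorders}
\|\mu_0R^n-\pi\|_V\le C\mu_0(V)e^{-cn\lambda}+C\lambda^k .
\end{equation}
In particular, $e_2(M,\lambda)=O(\lambda^k)$ for every $k$.
\end{proposition}

\begin{proof}
Choose $\gamma_\pm$ so that $\bar v>\max v_0$. By \eqref{eq:res},
\[
\lambda^{-1}\mathcal E_N(0,\lambda a,v)=\mathcal K(a,v)+S+\lambda\pi P(a,v),
\]
where $P$ is a polynomial in $\lambda$, $a$, $v$ and their derivatives, with coefficients in $\mathcal P$. Starting from (b), define
\[
F_j=\lambda^{-1}\mathcal E_N(0,\lambda a_j,v_j),\qquad(a_{j+1},v_{j+1})=(a_j-a_{F_j},\,v_j-v_{F_j}).
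\]
Then $F_0/\pi=O_0(\lambda)$ and $F_{j+1}/\pi=\lambda[P(a_{j+1},v_{j+1})-P(a_j,v_j)]$. By (a) and induction, $F_j/\pi=O_0(\lambda^{j+1})$.

For fixed $j$, the function $v_j-v_0$ is $O(\lambda)$ and supported in $K$, so $0\le v_j\le\bar v$. Also $\bar\gamma=1+\lambda a_j\to1$ uniformly on $B$. Proposition~\ref{prop:real}, with $j=k$ and $N=3k+2$, gives $\|\mu-\pi\|_V=O(\lambda^k)$. Lemma~\ref{lem:harris} gives \eqref{eq:allorders}.
\end{proof}

\begin{theorem}[Finite cooling gives every order]\label{thm:all}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that $d\ge2$ and $T_2(x)\succ0$ for all $x$. Then there is $M_0<\infty$ such that, for every $M>M_0$ and every $k$, \eqref{eq:allorders} holds and $e_2(M,\lambda)=O(\lambda^k)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:iterate}, it suffices to show that large $M$ are fully correcting. We solve an elliptic equation for $v$ on a region containing all critical points. A second elliptic equation, on a level set of $U$, balances the remaining mass between gradient lines. What is left is removed by $a$. Positive solutions of the homogeneous equations then make $v_0$ nonnegative. The construction is carried out in Appendix~\ref{app:control}.
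\end{proof}

By \eqref{eq:allorders}, for any $\delta>0$, suitable denominators reach $W_2$ error $\varepsilon$ in $O(\varepsilon^{-\delta})$ steps. The corresponding guarantee in \cite{RELTA} is $\widetilde O(\varepsilon^{-1})$.

\section{Sharp threshold and exact rates in the radial model}

We now determine how much cooling is needed, and what can be achieved with less.

\begin{assumption}[Radial model]\label{A3}
In addition to Assumptions~\ref{A1} and~\ref{A2}, $d\ge3$ and $h(x)=q(x)x$, where $q\in\mathcal P$ is radial and $\inf q>0$. The covariance $\Sigma$ is a constant positive definite matrix with condition number $\kappa$.
\end{assumption}

\begin{theorem}[Cooling threshold and optimal rates]\label{thm:radial}
Under Assumption~\ref{A3}, let $M_*=\kappa^{(d-2)/2}$.
\begin{enumerate}[label=(\roman*)]
\item If $M>M_*$, then $e_2(M,\lambda)=O(\lambda^k)$ for every $k$.
\item If $1<M<M_*$, then
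\[
e_1(M,\lambda)\asymp\lambda^{1+3/d},\qquad
e_2(M,\lambda)\asymp
\begin{cases}
\lambda^{1/2+3/d},&d=3,4,5,\\
\lambda/\sqrt{\log(1/\lambda)},&d=6,\\
\lambda,&d\ge7.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The $W_2$ rate in (ii) is of order $\lambda/\sqrt\Lambda$, where
\begin{equation}\label{eq:scale}
\rho=A\lambda^{1/d},\qquad\Lambda=\int_\rho^1t^{d-7}\dd t\gtrsim\max\{1,\rho^{d-6}\},
\end{equation}
and $A>0$ is any fixed constant.

\subsection{Ray integrals and the threshold}

Write $t=|x|$ and $\omega=x/t\in\Sph=\Sph^{d-1}$. For $Y$ on $\Sph$ and $F$ on $\R^d$, put
\[
\widetilde Y(x)=Y(\omega),\qquad\langle F\rangle(\omega)=\int_0^\infty F(t\omega)t^{d-1}\dd t .
\]
The identity $\Sigma:\nabla^2\widetilde Y=t^{-2}\mathcal AY(\omega)$ defines an elliptic operator $\mathcal A$ on $\Sph$ with $\mathcal A1=0$. Since $\widetilde Y$ is constant along rays, $hh^\top:\nabla^2\widetilde Y=0$. Thus
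\begin{equation}\label{eq:angular}
T_2:\nabla^2\widetilde Y=t^{-2}\mathcal AY .
\end{equation}

\begin{lemma}[Ray calculus]\label{lem:ray}
\begin{enumerate}[label=(\roman*)]
\item The function $\mathsf n(\omega)=(\omega^\top\Sigma^{-1}\omega)^{-(d-2)/2}$ satisfies $\mathcal A^*\mathsf n=0$, and $\max\mathsf n/\min\mathsf n=M_*$.
\item For $m\in\pi\mathcal P$, $\langle\dv^2(mT_2)\rangle=\mathcal A^*\int_0^\infty m(t\,\cdot)\,t^{d-3}\dd t$.
\item If $F\in\pi\mathcal P$ and $\langle F\rangle=0$, then $\dv(\pi ah)=F$ for
\begin{equation}\label{eq:raysolve}
a(x)=\frac1{q\pi}\int_0^1F(\tau x)\tau^{d-1}\dd\tau=-\frac1{q\pi}\int_1^\infty F(\tau x)\tau^{d-1}\dd\tau .
\end{equation}
\item Let $F/\pi=O_s(\varepsilon)$ with $0\le s<d$, without assuming $\langle F\rangle=0$. The first expression in \eqref{eq:raysolve} is $O_s(\varepsilon)$ on $t\le1$, and the second is $O_s(\varepsilon)$ on $t\ge1$. Every $C^j$ norm of $\langle F\rangle$ is $O(\varepsilon)$. These bounds are uniform in $\rho$.
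\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z(x)=(x^\top\Sigma^{-1}x)^{1/2}$, and take a nonzero $\chi\ge0$ in $C_c^\infty(0,\infty)$. Since $\Sigma\nabla z=x/z$ and $x\cdot\nabla\widetilde Y=0$, integration by parts gives $\int\chi(z)\,\Sigma:\nabla^2\widetilde Y\dd x=0$. In polar coordinates this integral is a positive multiple of $\int_\Sph\mathsf n\,\mathcal AY$. The formula for the ratio is immediate.

(ii) Multiply by $\widetilde Y$, integrate by parts twice on $\{t>\delta\}$, and use \eqref{eq:angular}. The boundary terms are $O(\delta^{d-2})$.

(iii) This follows from $\dv(ux)=t^{1-d}\partial_t(t^du)$.

(iv) Differentiate under the integrals. For $\tau\le1$, use $\varrho(\tau x)\ge\tau\varrho(x)$ and $\int_0^1\tau^{d-1-s}\dd\tau<\infty$. For $\tau,t\ge1$, use $\pi(\tau x)\le e^{-c(\tau-1)}\pi(x)$. Finally, angular derivatives of $F(t\omega)$ are bounded by $C\varepsilon\varrho^{-s}(1+t)^C\pi$, whose integral is bounded uniformly in $\rho$.
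\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}(i)]
We show that $M$ is fully correcting, with $K=\{1\le t\le2\}$. Fix $\psi\in C_c^\infty(1,2)$ with $\int\psi t^{d-3}\dd t=1$. Given $F$ with $\int F=0$, use Fact (E) to solve $\mathcal A^*m=2\langle F\rangle$, and put $v_F=\psi(t)m(\omega)/\pi$. Then $F-\frac12\dv^2(\pi v_FT_2)$ has zero ray integrals, so Lemma~\ref{lem:ray} supplies $a_F$. This proves (a).

For (b), take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Take $b>1/\min\mathsf n$, and put
\[
v_0=\chi(t)\bigl(b\,\mathsf n(\omega)-1\bigr)\,
\frac{\int_0^\infty\pi t^{d-3}\dd t}{\int_0^\infty\chi\pi t^{d-3}\dd t}.
\]
Then $v_0\ge0$, and $v_0>0$ on $K$. If $b$ is close to $1/\min\mathsf n$ and $\chi=1$ on a large enough compact interval, then $\max v_0$ is close to $M_*-1$, and hence less than $M-1$.

By construction, $\int_0^\infty\pi(1+v_0)t^{d-3}\dd t$ is a multiple of $\mathsf n$. Also $\langle\Delta^2\pi\rangle=0$, because $\Delta^2\pi$ is radial with integral zero. Therefore $\langle S+\frac12\dv^2(\pi v_0T_2)\rangle=0$, and Lemma~\ref{lem:ray} supplies $a_0$.
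\end{proof}

\subsection{The lower bound below the threshold}

The mean drift has no effect on a function that is constant along rays. Such a function is singular at the origin, and the rates in Theorem~\ref{thm:radial}(ii) measure the cost of cutting off this singularity.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:radial}(ii)]
Use \eqref{eq:scale}, with a small $A$ to be fixed below. Suppose that along a sequence there are invariant laws with
\begin{equation}\label{eq:contra}
W_1(\mu,\pi)=o(\lambda\rho^3)\qquad\text{or}\qquad W_2(\mu,\pi)=o(\lambda/\sqrt\Lambda).
\end{equation}
This hypothesis does not depend on $A$. In either case $W_1(\mu,\pi)=o(\lambda)$, and Markov's inequality gives a coupling $X\sim\mu$, $X'\sim\pi$ with $\mathbb P(|X-X'|>\rho)=o(\lambda\rho)$. Off this event, $\varrho(X')\le2\varrho(X)$. Since $\pi(t^{-5/2})<\infty$ and $\lambda\rho^{-3/2}\ell^j\to0$, we obtain
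\begin{equation}\label{eq:mass}
\mu(t\le2\rho)\le C_0A^d\lambda+o(\lambda),\qquad
\int_B\varrho^{-5/2}(1+t)^j\dd\mu=O(1)\quad\text{for each }j,
\end{equation}
with $C_0$ independent of $A$.

We first identify the averaged moments of the multiplier. Along a subsequence, $\gamma\mu\to m_1\pi$ and $\gamma^2\mu\to m_2\pi$ weakly, with $m_1,m_2$ bounded. For fixed $f\in C_c^\infty$, we have $\lambda^{-1}(Rf-f)=\Delta f-\gamma h\cdot\nabla f+o(1)$ uniformly on $B$. Since $\mu(B^c)=o(\lambda)$, stationarity gives $\pi(\Delta f-m_1h\cdot\nabla f)=0$. Comparison with $\pi(\mathcal Lf)=0$ yields $\dv((m_1-1)q\pi x)=0$. Thus the bounded function $(m_1-1)q\pi$ is homogeneous of degree $-d$, so it vanishes. Hence $m_1=1$. From $2\gamma-1\le\gamma^2\le M\gamma$ we conclude that
\begin{equation}\label{eq:m2}
1\le m_2\le M .
\end{equation}

We next choose the test function. Take smooth bumps $y_+,y_-\ge0$ on $\Sph$ with disjoint supports and $\int y_\pm\mathsf n=1$. Concentrate $y_+$ near a minimum of $\mathsf n$, and $y_-$ near a maximum. Since $M<M_*$, we can arrange that $\int_\Sph(y_+-My_-)>0$. By Fact (E), there is $Y$ with $\mathcal AY=y_+-y_-$ and $\int_\Sph Y=0$. Put
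\[
b=\tfrac14\pi\bigl(t^{-2}(y_+-My_-)\bigr)>0,\qquad f=\zeta(t/\rho)Y(\omega),\qquad\varphi=\varphi_f,
\]
where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=0$ on $[0,1]$, and $\zeta=1$ on $[2,\infty)$. Both $\pi$ and $e^{\lambda\Delta}\pi$ are radial, so $\pi(\varphi)=0$.

We have $|\nabla^jf|\le C_j\varrho^{-j}$. The inequality $\varrho(x)/\varrho(x')\le1+|x-x'|/\rho$, together with $\sqrt\lambda\le\rho$, gives
\begin{equation}\label{eq:phi}
|\nabla^j\varphi|\le C_j\varrho^{-2-j}.
\end{equation}
Also $\varphi\to\Delta\widetilde Y$ in $C^1$ on compact sets not containing the origin. The same inequality for $\varrho$ bounds the Taylor remainders in \eqref{eq:split}, because all oracle moments grow polynomially. We get
\begin{gather*}
Rf-f=\lambda\varphi-\lambda\gamma h\cdot\nabla f+\lambda^2G+O\bigl(\lambda^3\varrho^{-4}(1+t)^C\bigr),\\
G=\tfrac12\gamma^2T_2:\nabla^2f-\gamma h\cdot\nabla\varphi .
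\end{gather*}

Integrate this expansion over $B$. By \eqref{eq:mass}, the remainder contributes $O(\lambda^3\rho^{-3/2})=o(\lambda^2)$. The function $h\cdot\nabla f$ is supported in $\{t\le2\rho\}$ and bounded independently of $A$. Fix $A$ so small that $|\mu(\gamma h\cdot\nabla f)|\le b\lambda/2+o(\lambda)$.

Since $|G|\le C\varrho^{-2}(1+t)^C$, \eqref{eq:mass} makes the contributions to $\int_BG\dd\mu$ from neighborhoods of the origin and of infinity uniformly small. By \eqref{eq:angular} and \eqref{eq:m2},
\[
\int_BG\dd\mu\longrightarrow\tfrac12\pi\bigl(m_2t^{-2}(y_+-y_-)\bigr)-\pi(h\cdot\nabla\Delta\widetilde Y)\ge2b .
\]
Here $h\cdot\nabla\Delta\widetilde Y=-2qt^{-2}\Delta_\Sph Y$ has mean zero on every sphere. Lemma~\ref{lem:local} now gives $\mu(\varphi)\le-b\lambda$ for small $\lambda$, because $\varphi$ is uniformly bounded off $B$.

On the other hand, \eqref{eq:phi} gives $\|\nabla\varphi\|_{L^2(\pi)}^2\le C\Lambda$. Expanding $\varphi(X)$ around $X'$ along optimal couplings, we find
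\[
b\lambda\le|\mu(\varphi)-\pi(\varphi)|\le C\min\bigl\{\rho^{-3}W_1,\ \sqrt\Lambda\,W_2+\rho^{-4}W_2^2\bigr\},
\]
where $W_p=W_p(\mu,\pi)$. Since $\lambda\rho^{-4}/\Lambda=O(\rho^2)$, either alternative in \eqref{eq:contra} makes the right side $o(\lambda)$. This is a contradiction.
\end{proof}

\subsection{The matching construction}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:radial}(ii)]
Use \eqref{eq:scale}, now with a large $A\ge1$. Then $\rho\ge\lambda^{1/3}$. Let $\psi\ge0$ be a smooth profile supported in $[\rho,1]$ such that, uniformly in small $\rho$,
\begin{equation}\label{eq:profile}
\int\psi t^{d-3}\dd t=1,\qquad|\psi^{(j)}(t)|\le C_jt^{2-d-j}.
\end{equation}
We choose $\psi$ at the end.

We first invert the $n=1$ term of \eqref{eq:res}. Let $\int F=0$ and $F/\pi=O_{d-1/2}(\varepsilon)$. Solve $\Delta_\Sph Y_F=\langle F\rangle$ with $\int_\Sph Y_F=0$, and put $w_F=\psi(t)Y_F(\omega)/\pi$. In polar coordinates,
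\begin{equation}\label{eq:flux}
\int_0^t\Delta(\pi w_F)(\tau\omega)\tau^{d-1}\dd\tau
=t^{d-1}\psi'(t)Y_F+\Bigl(\int_0^t\psi\tau^{d-3}\dd\tau\Bigr)\Delta_\Sph Y_F .
\end{equation}
Thus $F-\Delta(\pi w_F)$ has zero ray integrals. Applying \eqref{eq:raysolve} to it defines $a_F$, and
\begin{equation}\label{eq:inverse}
\Delta(\pi w_F)+\dv(\pi a_Fh)=F,\qquad w_F=O_{d-2}(\varepsilon),\qquad a_F=O_d(\varepsilon),
\end{equation}
uniformly in $\rho$. For the last bound, Lemma~\ref{lem:ray}(iv) controls the contribution of $F$. The contribution of $\Delta(\pi w_F)$ vanishes for $t\le\rho$ in the first expression of \eqref{eq:raysolve}, and for $t\ge1$ in the second. In between, it is $-(q\pi)^{-1}t^{-d}$ times \eqref{eq:flux}, which is $O_d(\varepsilon)$ by \eqref{eq:profile}.

Next let $\mathcal N(w,a)$ be the sum of the terms $n\ge2$ in $\mathcal E_N(w,a,0)$. Consider two pairs satisfying $w=O_{d-2}(\lambda)$ and $a=O_d(\lambda)$, whose differences are $O_{d-2}(\varepsilon)$ and $O_d(\varepsilon)$. Since $\lambda\le\rho^d$, both have $a=O_0(1)$ and $w=O_0(\rho^2)$. Hence their values of
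\[
\bar\gamma^n\nu/\pi=(1+a)^n(1+w)^{1-n}
\]
differ by $O_d(\varepsilon)$. For $n\ge2$, their $n$th terms in \eqref{eq:res}, divided by $\pi$, therefore differ by
\begin{equation}\label{eq:gain}
O_{d+2n-2}(\lambda^{n-1}\varepsilon)\subset O_{d-1/2}\bigl(\lambda^{n-1}\rho^{3/2-2n}\varepsilon\bigr)\subset O_{d-1/2}(\lambda^{1/6}\varepsilon).
\end{equation}

Take $N=14$, start from $(w_0,a_0)=(0,0)$, and define
\[
F_j=\mathcal E_N(w_j,a_j,0),\qquad(w_{j+1},a_{j+1})=(w_j-w_{F_j},\,a_j-a_{F_j}).
\]
Then $F_0/\pi=O_0(\lambda)$ and $F_{j+1}=\mathcal N(w_{j+1},a_{j+1})-\mathcal N(w_j,a_j)$. By \eqref{eq:inverse}, \eqref{eq:gain} and induction, $F_j/\pi=O_{d-1/2}(\lambda^{1+j/6})$. Stop at $j=18$, where $\|F_j\|_V=O(\lambda^4)$.

On the unit ball, $|a_1|\le C\lambda\rho^{-d}=CA^{-d}$, with $C$ independent of $A$. The later corrections are $o(1)$ there. On the rest of $B$ we have $a_j=O(\lambda\ell^C)$, and $w_j=O(\rho^2)$ everywhere. A large fixed $A$ therefore gives $1/2\le\bar\gamma\le M/\gamma_+$ on $B$. Proposition~\ref{prop:real} yields an invariant law with $\|\mu-\nu\|_V=O(\lambda^4)$, and so $W_2(\mu,\nu)=O(\lambda^2)$. This is within both claimed rates.

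It remains to compare $\nu$ with $\pi$. By construction, $\nu-\pi=\psi(t)Y(\omega)$, where $Y$ has mean zero and every $C^j$ norm of $Y$ is $O(\lambda)$. Solve $\Delta_\Sph Y_1=Y$ and put $J=t^2\psi(t)\nabla\widetilde Y_1$. Then $\dv J=\nu-\pi$ and $|J|\le C\lambda t\psi$. Kantorovich duality bounds $W_1(\nu,\pi)$ by $\int|J|$. Every density on the segment from $\pi$ to $\nu$ is at least $\pi/2$, so the Benamou--Brenier formula \cite{BB} bounds $W_2^2(\nu,\pi)$ by $2\int|J|^2/\pi$. Hence
\[
W_1(\nu,\pi)\le C\lambda\int\psi t^d\dd t,\qquad
W_2^2(\nu,\pi)\le C\lambda^2\int\psi^2t^{d+1}\dd t .
\]

For $W_1$, take $\psi=\rho^{2-d}\psi_1(t/\rho)$ with a fixed normalized bump $\psi_1\in C_c^\infty(1,2)$. This gives $W_1\le C\lambda\rho^3$. For $W_2$, take
\[
\psi=c_\rho\,t^{-4}\zeta(t/\rho)\bigl(1-\zeta(2t)\bigr).
\]
Normalization gives $c_\rho\asymp1/\Lambda$, and \eqref{eq:profile} holds because $t^{d-6}\le C\Lambda$ on $[\rho,1]$. This gives $W_2^2\le C\lambda^2/\Lambda$.
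\end{proof}

\begin{example}[Quartic potential with anisotropic noise]
Let $d\ge3$, $U(x)=|x|^2/2+|x|^4/4$, and $H(x,Z)=\nabla U(x)+\Sigma^{1/2}Z$, where $Z$ is standard Gaussian and $\kappa>1$. This model satisfies Assumption~\ref{A3} and the hypotheses of \cite{RELTA}. Its optimal biases are as follows.
\[
\boxed{
\begin{array}{c|c|c|c}
 & M=1 & 1<M<\kappa^{(d-2)/2} & M>\kappa^{(d-2)/2}\\ \hline
W_1 & \Theta(\lambda) & \Theta(\lambda^{1+3/d}) & O(\lambda^k)\text{ for all }k\\
W_2,\ d\le5 & \Theta(\lambda) & \Theta(\lambda^{1/2+3/d}) & O(\lambda^k)\text{ for all }k\\
W_2,\ d=6 & \Theta(\lambda) & \Theta\bigl(\lambda/\sqrt{\log(1/\lambda)}\bigr) & O(\lambda^k)\text{ for all }k\\
W_2,\ d\ge7 & \Theta(\lambda) & \Theta(\lambda) & O(\lambda^k)\text{ for all }k
\end{array}}
\]
\end{example}

\section{Discussion}

At the target temperature, RELTA has the best stationary order that any state-dependent denominator can achieve, on every potential problem it covers. Cooling removes this restriction, but the amount required can be large. In the radial model with anisotropic noise, the factor needed to exceed order $1+3/d$ grows exponentially with the dimension.

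We have not determined the rate at $M=M_*$, or the exact threshold for nonradial potentials. The constants are not uniform in the dimension or the temperature. It also remains open how much of the improvement survives when the denominator must be learned from oracle calls.

\appendix

\section{Details for the uniform contraction}\label{app:harris}

We prove Lemma~\ref{lem:harris} by the weighted-norm argument of Hairer and Mattingly \cite{HM}. The one-step balance is
\[
RV-V=-2\lambda\gamma I+\lambda^2\gamma^2Q+2\lambda d .
\]
Off $B$, we have $\lambda\gamma Q\le I$, so the first two terms sum to at most $-\min\{\lambda I,I^2/Q\}\le-c\lambda|x|^2$. On $B$, we have $\lambda^2\gamma^2Q\le\lambda$ and $\gamma I\ge c|x|^2-C$. Thus $RV\le(1-c\lambda)V+C\lambda$. For $n=\lceil1/\lambda\rceil$ and $P=R^n$, this gives $PV\le e^{-c}V+C_1$.

Choose $A$ so that $2C_1\le\frac12(1-e^{-c})V(x)$ for $|x|>A$. For $|x|\le A$, let $\mathbb P$ be the law of $(Z_k,\theta_k)_{1\le k\le n}$ with $\theta_0=x$. Let $\mathbb Q$ be the law with the same i.i.d.\ $Z_k$, but with the update $\theta_{k+1}=\theta_k-x/n+\sqrt{2\lambda}\,\xi_{k+1}$. The chain rule for relative entropy and Gaussian moment bounds give
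\[
\mathrm{KL}(\mathbb Q\,|\,\mathbb P)=\frac1{4\lambda}\sum_{k<n}\E_{\mathbb Q}\bigl|\lambda\gamma(\theta_k)H(\theta_k,Z_{k+1})-x/n\bigr|^2\le C_A .
\]
Under $\mathbb Q$, $\theta_n$ has law $\mathsf N=N(0,2n\lambda\,\mathrm{Id})$, which does not depend on $x$. Data processing gives $\mathsf N(E)\log(1/P(x,E))\le C_A+\log2$ for every Borel set $E$. So $P(x,E)\ge\alpha:=e^{-2C_A}/4$ whenever $\mathsf N(E)\ge1/2$. Applying this to $E$ or its complement shows that $|P(x,E)-P(y,E)|\le1-\alpha$ for $|x|,|y|\le A$.

Put $\epsilon=\alpha/(2C_1)$ and $\|\sigma\|_*=\int(1+\epsilon V)\dd|\sigma|$. Then
\begin{align*}
\|\delta_xP-\delta_yP\|_*
&\le2-2\alpha\mathbf 1_{\{|x|,|y|\le A\}}+\epsilon\bigl[e^{-c}(V(x)+V(y))+2C_1\bigr]\\
&\le\bar q\,\bigl(2+\epsilon V(x)+\epsilon V(y)\bigr)
\end{align*}
for a constant $\bar q<1$. Integrating against $\sigma_+\otimes\sigma_-/\sigma_+(\R^d)$ gives $\|\sigma P\|_*\le\bar q\|\sigma\|_*$ when $\sigma$ has mass zero. The drift bound controls the intermediate steps, which proves the contraction estimate.

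Banach's fixed-point theorem gives a unique $P$-invariant law $\mu$ with $\mu(V)<\infty$, and the drift bound gives $\mu(V)\le C$. Since $\mu R$ is also $P$-invariant, $\mu R=\mu$. There is no other invariant law, because $\delta_xR^k\to\mu$ for every $x$.

\section{Details for the correction equation}\label{app:control}

We verify properties (a) and (b) under the hypotheses of Theorem~\ref{thm:all}.

\subsection{Transport along gradient lines}

Choose $u_0\ge1$ larger than $\max_{|x|\le R_0}U$. The level set $\mathcal M=\{U=u_0\}$ is a smooth radial graph over the sphere, so it is compact and connected. Let $\Phi_s$ be the flow of $X=h/|h|^2$ on $\{U\ge u_0\}$. Then $U(\Phi_sx)=U(x)+s$, and $(s,y)\mapsto\Phi_sy$ is a diffeomorphism from $[0,\infty)\times\mathcal M$ onto $\{U\ge u_0\}$. In these coordinates, write $\mathrm dx=\mathcal J\dd s\dd y$ and $[F](y)=\int_0^\infty F\mathcal J\dd s$. We have $\dv(bX)=\mathcal J^{-1}\partial_s(\mathcal Jb)$.

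By \eqref{eq:tail}, $\|\nabla X\|\le C/U$. Hence the linearized flow between any two times in $[0,s]$ has norm at most $(1+s)^C$. All derivatives of $X$ grow polynomially, and $|\Phi_sx|\le C(1+|x|+s)$. Variation of constants and induction show that every $x$-derivative of $\Phi_sx$ grows at most polynomially in $(s,|x|)$.

Suppose that $F/\pi=O_0(\varepsilon)$. Since $\pi(\Phi_sx)=e^{-s}\pi(x)$, the function
\begin{equation}\label{eq:transport}
a(x)=-\frac1{\pi(x)|h(x)|^2}\int_0^\infty F(\Phi_sx)\det\nabla\Phi_s(x)\dd s
\end{equation}
is $O_0(\varepsilon)$ on $\{U\ge u_0\}$, and it solves $\dv(\pi ah)=F$ there. Restricting to $\mathcal M$ shows that every $C^j$ norm of $[F]$ is $O(\varepsilon)$. If also $F=0$ on $\{U\le u_0+1\}$ and $[F]=0$, then $a=0$ on $\{u_0\le U\le u_0+1\}$. Its extension by zero then solves the equation on $\R^d$.

\subsection{Interior and transverse corrections}

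Let $K=\{U\le u_0+2\}$, and embed a neighborhood of $K$ in a flat torus. Extend $T_2$ from a smaller neighborhood to a smooth positive definite field on the torus. Given $F\in\pi\mathcal P$ with $\int F=0$, extend it in the same way with integral zero, using a fixed cutoff and a fixed bump. Fact (E) gives smooth functions $n_F$ and $n_*>0$ such that, near $K$,
\[
\tfrac12\dv^2(n_FT_2)=F,\qquad\dv^2(n_*T_2)=0 .
\]
Take a smooth $\chi\ge0$, supported in $K$ and equal to $1$ near $\{U\le u_0+1\}$. Then $F'=F-\frac12\dv^2(\chi n_FT_2)$ vanishes on $\{U\le u_0+1\}$, and $\int_{\mathcal M}[F']=0$.

For a function $Y$ on $\mathcal M$, put $\widetilde Y(\Phi_sy)=Y(y)$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(1,2)$, regarded as a function of $s$, and define
\[
\mathcal BY(y)=\frac12\int_0^\infty\psi\,(T_2:\nabla^2\widetilde Y)\,\mathcal J\dd s .
\]
The projection onto $\mathcal M$ is a submersion and $T_2\succ0$. So $\mathcal B$ is elliptic, and $\mathcal B1=0$. Integration by parts against $\widetilde Y$ gives
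\[
\bigl[\tfrac12\dv^2(\psi\widetilde mT_2)\bigr]=\mathcal B^*m .
\]
Use Fact (E) to solve $\mathcal B^*m=[F']$, and set
\[
v_F=(\chi n_F+\psi\widetilde m)/\pi .
\]
Then $F-\frac12\dv^2(\pi v_FT_2)$ vanishes on $\{U\le u_0+1\}$ and has zero flow-line integrals. Applying \eqref{eq:transport} to it gives $a_F$. Each step preserves $O_0(\varepsilon)$ bounds, and $v_F$ is supported in $K$. This proves (a).

\subsection{Positivity of the variance}

Repeat the construction with $u_0+1$ in place of $u_0$, with $F=0$, and with the corresponding $n_*$ in place of $n_F$. Add to $m$ a large multiple of the positive element of $\ker\mathcal B^*$, so that $m\ge0$. This gives $a_*\in\mathcal P$ and $v_*\in C_c^\infty$ with $\mathcal K(a_*,v_*)=0$, $v_*\ge0$, and $v_*>0$ on the original set $K$.

For large $b$, the pair $(a_0,v_0)=(a_{-S},v_{-S})+b(a_*,v_*)$ solves $\mathcal K(a_0,v_0)=-S$, with $v_0\ge0$ everywhere and $v_0>0$ on $K$. Thus (b) holds for every $M>M_0:=1+\max v_0$.

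\end{document}
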